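\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cR}{\mathcal R}
\newcommand{\J}{\mathcal J_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\,\mathrm d}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\begin{document}

\title[The worst case in the reverse AGM inequality]{On the worst case in the reverse\\ arithmetic-geometric mean inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{arithmetic-geometric mean inequality; large deviations; unconditional convex body; Hanner polytope}
\subjclass[2020]{Primary: 52A23, 60F10. Secondary: 52A40, 60E15}

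\begin{abstract}
Kabluchko, Prochno, and Vysotsky computed the exponential rate $\J(\theta)$ of the probability that the geometric mean of the absolute coordinates of a random point in the $n$-dimensional cross-polytope is at most $\theta$ times their arithmetic mean. We study how far this rate extends to unconditional convex bodies whose coordinate hyperplane sections have equal volume, a position that every unconditional body admits. First, for $1/2\le\theta\le e^{-\gamma}$, we bound the probability by $e^{-n\J(\theta)}$ for every such body in every dimension. In this range the cross-polytope is therefore the worst case on the exponential scale. Second, we show that for every $0<\theta\le1/3$ there are Hanner polytopes in this position with a strictly smaller rate. Third, we prove that the loss in the rate is at most $1$ for all $\theta\le e^{-\gamma}$, and that it tends to $1$ as $\theta\to0$.
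\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

By the inequality between the arithmetic and the geometric mean, the ratio
\[
\cR(x):=\frac{\big(\prod_{i=1}^n|x_i|\big)^{1/n}}{\frac1n\sum_{i=1}^n|x_i|},\qquad x\in\R^n\setminus\{0\},
\]
never exceeds $1$. It has no positive lower bound, but it is rarely small. Gluskin and Milman \cite{GM} discovered this for the variant with the quadratic mean in the denominator: at a uniform random point of the Euclidean sphere, that ratio is less than $\theta$ with probability at most $(1.6\sqrt\theta)^n$. Aldaz \cite{A} then located the typical values. In particular, on the $\ell_1^n$-sphere, $\cR$ concentrates at $e^{-\gamma}\approx0.561$, where $\gamma$ is Euler's constant.

The exact exponential rates on $\ell_p^n$-balls and spheres are due to Kabluchko, Prochno, and Vysotsky \cite{KPV}. For a convex body $K\subset\R^n$, write $\cR_K:=\cR(X)$, where $X$ is uniformly distributed on $K$. For the cross-polytope $\B_1^n$, their large deviations theorem says that
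\begin{equation}\label{eq:KPV}
\lim_{n\to\infty}\frac1n\log\Pro\big[\cR_{\B_1^n}\le\theta\big]=-\J(\theta),\qquad \theta\in(0,e^{-\gamma}],
\end{equation}
where
\begin{equation}\label{eq:J}
\J(\theta)=(a-1)\log\theta+a\log a+1-a-\log\Gamma(a),\qquad a=H^{-1}(\log\theta).
\end{equation}
Here $H(x)=\psi(x)-\log x$, with $\psi=\Gamma'/\Gamma$, increases from $-\infty$ to $0$ on $(0,\infty)$, and $H(1)=-\gamma$. Kaufmann and Th\"ale \cite{KT} obtained refinements of Bahadur--Ranga Rao type; their paper also describes a moderate deviations principle due to Th\"ale.

These results rest on exact formulas or representations by independent random variables, which a general convex body does not have. There is nevertheless reason to expect that $\J$ has a wider meaning. Call a convex body \emph{unconditional} if it is invariant under all sign changes of the coordinates. Bobkov and Nazarov \cite{BN1,BN2} showed that suitably scaled cross-polytopes are extremal among such bodies for tail estimates of linear functionals. Their comparison applies to products of increasing functions of the $|x_i|$. It does not cover $\cR$, which is made small both by large and by small coordinates. In this note we ask whether $\J$ is a lower bound for the rate on all unconditional bodies. The answer depends on $\theta$.

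A position has to be fixed, since stretching one coordinate sends $\cR_K$ to $0$. We call an unconditional convex body $K\subset\R^n$, $n\ge2$, \emph{balanced} if its sections $K\cap\{x_i=0\}$, $1\le i\le n$, have the same $(n-1)$-dimensional volume. Every unconditional body becomes balanced when the $i$-th coordinate is multiplied by the volume of the $i$-th section. Our main result is the following.

\begin{thm}\label{thm:main}
For every $n\ge2$, every balanced body $K\subset\R^n$, and every $\theta\in[\frac12,e^{-\gamma}]$,
\[
\Pro[\cR_K\le\theta]\le e^{-n\J(\theta)}.
\]
Consequently, by \eqref{eq:KPV}, for these $\theta$,
\[
\lim_{n\to\infty}\frac1n\log\sup_{K\subset\R^n\text{ balanced}}\Pro[\cR_K\le\theta]=-\J(\theta).
\]
\end{thm}

In particular, the arithmetic-geometric mean inequality can be reversed with any constant below $e^{-\gamma}$, outside a set of exponentially small probability, uniformly over all balanced bodies. No constant above $e^{-\gamma}$ has this property.

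Our second result shows that a restriction on $\theta$ is necessary. For $1\le k<n$, consider the Hanner polytope
\[
K_{n,k}:=\Big\{x\in\R^n:\ k\max_{i\le k}|x_i|+\sum_{i>k}|x_i|\le1\Big\},
\]
which is the convex hull of a cube and a cross-polytope in orthogonal subspaces.

\begin{thm}\label{thm:example}
The bodies $K_{n,k}$ are balanced. For every $\theta\in(0,\frac13]$ there is $\alpha\in(0,1)$ such that
\[
\liminf_{n\to\infty}\frac1n\log\Pro\big[\cR_{K_{n,\lfloor\alpha n\rfloor}}\le\theta\big]>-\J(\theta).
\]
\end{thm}

Thus the worst-case rate agrees with the analytic function $\J$ on one interval and lies strictly below it on another. The third result determines the supremum of the difference.

\begin{thm}\label{thm:loss}
For every $n\ge2$ and every balanced body $K\subset\R^n$,
\begin{align}
\Pro[\cR_K\le\theta]&\le e^{-n(\J(\theta)-1)}, &&\theta\in(0,e^{-\gamma}],\label{eq:loss1}\\
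\Pro[\cR_K\le\theta]&\le\big(e\,\theta\log(1/\theta)\big)^n, &&\theta\in(0,1/e].\label{eq:loss2}
\end{align}
Conversely, if $L:=\log(1/\theta)>1$, then
\begin{equation}\label{eq:loss3}
\liminf_{n\to\infty}\Pro\big[\cR_{K_{n,n-1}}\le\theta\big]^{1/n}\ge e^{1-1/L}\,\theta\,(L-\log L),
\end{equation}
whereas $e^{-\J(\theta)}\sim\theta L$ as $\theta\to0$. Hence neither the constant $1$ in \eqref{eq:loss1} nor the constant $e$ in \eqref{eq:loss2} can be decreased.
\end{thm}

The examples single out a block of coordinates. A short correlation argument shows that there are no permutation invariant ones.

\begin{proposition}\label{prop:sym}
If an unconditional convex body $K\subset\R^n$ is invariant under all permutations of the coordinates, then $\Pro[\cR_K\le\theta]\le\Pro[\cR_{\B_1^n}\le\theta]$ for every $\theta\in(0,1)$.
\end{proposition}

\begin{rmk}
(a) Since $\cR$ is constant on rays, the same statements hold for the cone probability measure on the boundary of $K$.

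\noindent(b) There is no universal bound of speed $n$ if the arithmetic mean is replaced by the $p$-th power mean with $p>1$. On $\B_1^n$, whose random directions are those of vectors with independent two-sided exponential coordinates, a single coordinate of order $n^{1/p}$ makes that ratio small. This happens with probability $e^{-O(n^{1/p})}$.

\noindent(c) We do not decide whether the bound of Theorem \ref{thm:main} holds for $\frac13<\theta<\frac12$, and we do not determine the exact worst-case rate at a fixed $\theta\le\frac13$.
\end{rmk}

\section{Preliminaries}

This section collects the facts about log-concave functions and unconditional bodies on which the proofs are based.

\subsection{Notation}

We put $\R_+=[0,\infty)$ and write $|A|$ for the volume of a convex set $A$ in its affine hull. Inequalities between vectors and the positive part $y_+$ are understood coordinatewise. The words increasing and decreasing are used in the weak sense. Throughout, $\xi$ is a standard exponential random variable and $\zeta$ is the Riemann zeta function.

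\subsection{Log-concave functions}

Pr\'ekopa's theorem \cite{P} states that integrating a log-concave function over some of its variables gives a log-concave function of the others. For decreasing functions, certain weights may be inserted in the integral.

\begin{lemma}\label{lem:prekopa}
Let $\phi>0$ on $(0,\infty)$, and suppose that $\Phi(y)=\int_0^y\phi$ is finite and log-concave. If $f(x,y)$ is log-concave on $\R^k\times\R$ and decreasing in $y$, then $x\mapsto\int_0^\infty f(x,y)\phi(y)\dint y$ is log-concave, provided it is finite.
\end{lemma}

\begin{proof}
By monotonicity, and with $\sup\emptyset=0$,
\[
G(x,t):=\int_0^\infty\mathbf 1\{f(x,y)>e^{-t}\}\phi(y)\dint y=\sup\{\Phi(y):y>0,\ f(x,y)>e^{-t}\}.
\]
The constraints define a convex set of triples $(x,y,t)$, so $G$ is log-concave. The integral in the statement equals $\int_\R G(x,t)e^{-t}\dint t$, and Pr\'ekopa's theorem applies.
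\end{proof}

Let $\mathcal F_n$ be the class of bounded log-concave functions $f:\R^n\to\R_+$ that are decreasing in each variable and vanish when $\max_iy_i$ is large enough. For $f\in\mathcal F_n$, define
\[
\|f\|_*:=\max_{c\in\R^n}\ e^{c_1+\dots+c_n}\int_{\{y\ge c\}}f(y)\dint y.
\]
The maximum exists because the expression is continuous in $c$ and vanishes at infinity. It is essential below that $c$ may have negative coordinates.

\subsection{Balanced bodies}

Let $K$ be balanced, $K_+=K\cap\R_+^n$, and $F_i=K_+\cap\{x_i=0\}$. A dilation does not change the law of $\cR_K$, so we may assume that
\begin{equation}\label{eq:norm}
|F_1|=\dots=|F_n|=|K_+|.
\end{equation}
Part (i) of the next lemma is the tangent plane argument of Bobkov and Nazarov \cite{BN1}, applied on all of $\R^n$. Part (ii) is an observation of Meyer \cite{M}.

\begin{lemma}\label{lem:body}
Assume \eqref{eq:norm}, and let $X$ be uniformly distributed on $K_+$.

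\noindent(i) The function $f_K(y):=\mathbf 1\{y_+\in K\}$ belongs to $\mathcal F_n$, and $\|f_K\|_*=|K_+|$.

\noindent(ii) Every $x\in K_+$ satisfies $x_1+\dots+x_n\le n$.

\noindent(iii) For $a\in(0,1]$, we have $\E\prod_{i=1}^nX_i^{a-1}\le a^{-n}$.
\end{lemma}

\begin{proof}
(i) The norm $\|\cdot\|_K$ with unit ball $K$ is increasing on $\R_+^n$. Hence $y\mapsto\|y_+\|_K$ is convex and increasing, and $f_K\in\mathcal F_n$. By Pr\'ekopa's theorem, $c\mapsto\log\int_{\{y\ge c\}}f_K$ is concave. It is finite near $0$, and its partial derivatives at $0$ exist and equal $-|F_i|/|K_+|=-1$. It is therefore bounded above by $\log|K_+|-\sum_ic_i$, with equality at $0$.

(ii) We may assume that all $x_i>0$. A point $y$ of the pyramid $\operatorname{conv}(x,F_i)\subset K_+$ satisfies $y_i/x_i=\min_jy_j/x_j$. These pyramids thus have disjoint interiors, so $\sum_ix_i|F_i|/n\le|K_+|$.

(iii) Let $C=[0,1]^n$. The coordinate projections of $K_+$ are the $F_i$, so $|K_++tC|=|K_+|(1+nt)+O(t^2)$ as $t\downarrow0$. By the Brunn--Minkowski inequality, $|K_++tC|^{1/n}$ is concave in $t\ge0$, and hence at most $(1+t)|K_+|^{1/n}$. Thus $A:=aK_++(1-a)C$ satisfies $|A|\le|K_+|$. If $0\le y\le z$ and $z\in A$, then $y\in A$. Since $x_i^a\le ax_i+1-a$, the map $x\mapsto(x_1^a,\dots,x_n^a)$ sends $K_+$ injectively into $A$. Its Jacobian is $a^n\prod_ix_i^{a-1}$, which gives the claim.
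\end{proof}

\section{Arithmetic-geometric mean bound for unconditional bodies}

In this section we prove Theorem \ref{thm:main}. Throughout,
\[
0<s\le0.152,\qquad a:=1-s\ge0.848,\qquad r_j:=a+j.
\]
The theorem will follow from a moment inequality.

\begin{proposition}\label{prop:key}
For all $n\in\N$ and $f\in\mathcal F_n$,
\[
\int_{\R_+^n}f(y)\prod_{i=1}^ny_i^{-s}e^{sy_i}\dint y\le\big(\Gamma(a)a^{-a}\big)^n\|f\|_*.
\]
\end{proposition}

We would like to integrate out one variable at a time. However, the primitive of $y^{-s}e^{sy}$ is not log-concave, so Lemma \ref{lem:prekopa} does not apply. We shall write this weight as a mixture of weights to which the lemma does apply. The pieces are chosen so that each satisfies the one-dimensional inequality with the constant given by the exponential density. Nothing is then lost when they are added up.

\subsection{Decomposition of the weight}

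For $T\in\N$, define $q_j=q_j(T)$ as follows. Put $q_0=1$, $q_j=s^j$ for $2\le j\le T$, and $q_j=0$ for $j>T$, and determine $q_1$ by
\begin{equation}\label{eq:mean}
\sum_{j\ge0}(j-s)q_j=0.
\end{equation}
Since $\sum_{j\ge2}(j-s)s^j=s^2+s^2/a^2$, we have
\begin{equation}\label{eq:q1}
q_1=s/a\quad\text{if }T=1,\qquad q_1=s(1-\delta)\ \text{ with }\ s\le\delta\le s/a^3<a\quad\text{if }T\ge2.
\end{equation}
In particular, $0<q_1\le s/a$. Let
\[
\phi_T(y):=\sum_{j=0}^Tq_j\frac{y^{r_j-1}}{\Gamma(r_j)},\qquad Q_T:=\sum_{j=0}^Tq_j=\int_0^\infty\phi_T(y)e^{-y}\dint y.
\]

\begin{lemma}\label{lem:decomp}
(i) There are numbers $\lambda_T\ge0$ such that
\[
\sum_{T\ge1}\lambda_T\phi_T(y)=\frac{y^{-s}e^{sy}}{\Gamma(a)}\qquad\text{and}\qquad\sum_{T\ge1}\lambda_TQ_T=a^{-a}.
\]
(ii) For every $T$, the function $\Phi_T(y)=\int_0^y\phi_T$ is log-concave on $(0,\infty)$.
\end{lemma}

\begin{proof}
(i) The coefficients $\pi_j=\Gamma(a+j)/(\Gamma(a)j!)$ of $(1-x)^{-a}$ decrease from $1$ to $0$. Put $\lambda_1=1-\pi_2$ and $\lambda_T=\pi_T-\pi_{T+1}$ for $T\ge2$. Then $\sum_T\lambda_Tq_j(T)=\pi_js^j$ for $j\ne1$. Moreover,
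\[
\sum_{j\ge0}(j-s)\pi_js^j=as(1-s)^{-a-1}-s(1-s)^{-a}=0,
\]
so by \eqref{eq:mean} the same equality holds for $j=1$. The first identity follows by summing the exponential series, and the second by integrating the first against $e^{-y}$.

(ii) The function $\Phi_1$ is $y^a$ times a positive affine function, so let $T\ge2$. With $e_j(x)=x^{r_j}/\Gamma(r_j+1)$ for $j\ge-2$, we have
\[
P(x):=s^a\Phi_T(x/s)=\sum_{j=0}^Te_j(x)-\delta e_1(x).
\]
It suffices to find, for each $x>0$, a number $\sigma$ such that $P''-2\sigma P'+\sigma^2P\le0$ at $x$, since then $PP''\le2\sigma PP'-\sigma^2P^2\le(P')^2$ there.

For $x\le r_T$, take $\sigma=1$. From $e_j'=e_{j-1}$ we obtain
\[
P''-2P'+P=e_{-2}+(e_T-e_{T-1})-e_{-1}\Big[1+\delta\Big(1-\frac{2x}a+\frac{x^2}{a(a+1)}\Big)\Big].
\]
Here $e_{-2}<0<e_{-1}$ and $e_T/e_{T-1}=x/r_T\le1$. The square bracket is at least $1-\delta/a>0$, so the whole expression is negative.

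For $x\ge r_T$, take $\sigma=r_T/x$. Writing $P=\sum_{j=0}^Tc_jx^{r_j}$ with $c_j>0$, we find
\[
x^2(P''-2\sigma P'+\sigma^2P)=\sum_{j=0}^Tc_j\big[(r_T-r_j)^2-r_j\big]x^{r_j}=:B(x).
\]
The square brackets decrease with $j$, and the last one is negative. If $i$ is the first index with a negative bracket, then $x^{-r_i}B(x)$ is decreasing. We have just seen that $B(r_T)<0$, so $B(x)<0$ for all $x\ge r_T$.
\end{proof}

\subsection{The one-dimensional inequality}

Let $\mathcal H$ be the class of decreasing log-concave probability densities $h$ on $\R_+$ with $h(0)=1$. For $h\in\mathcal H$, the function $\log h(y)+y$ is concave and vanishes at $0$. Therefore,
\begin{equation}\label{eq:cross}
\{y\ge0:h(y)\ge e^{-y}\}\ \text{ is an interval containing }0.
\end{equation}

\begin{lemma}\label{lem:density}
For $T\in\N$, $h\in\mathcal H$, and $\beta\in(0,1]$,
\[
\int_0^\infty h(y/\beta)\phi_T(y)\dint y\le Q_Te^{\beta-1}.
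\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one parameter.} We use the classical method of counting sign changes; see \cite{ENT} for its use in log-concave moment problems. For $\eps\in[0,1]$, let
\[
Z_\eps:=1-\eps+\eps\xi,\qquad h_\eps(y):=\Pro[Z_\eps>y].
\]
Then $h_\eps\in\mathcal H$, $h_0=\mathbf 1_{[0,1)}$, and $h_1(y)=e^{-y}$. By \eqref{eq:cross} and $h\le1$, the number $\int h(y)\log y\dint y$ lies between the corresponding integrals for $h_0$ and $h_1$. By continuity, there is an $\eps$ such that $h-h_\eps$ integrates both $1$ and $\log y$ to zero.

The set $I=\{h>h_\eps\}$ is an interval. Indeed, it lies in $[1-\eps,\infty)$, where $h_\eps$ is log-affine or identically zero. Unless $h=h_\eps$ almost everywhere, $I$ has two distinct endpoints in $(0,\infty)$. For if it had only one, say $y_1$, then $(h-h_\eps)\log(y/y_1)$ would have constant sign and integral zero. Choose $A,B\in\R$ such that $\phi_T(\beta y)-A-B\log y$ vanishes at both endpoints. This function is convex in $\log y$, so it is non-positive on $I$ and non-negative outside $I$. Multiplying by $h-h_\eps$ and integrating gives $\int(h-h_\eps)(y)\phi_T(\beta y)\dint y\le0$. We may thus assume that $h=h_\eps$.

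\emph{Step 2: the moments of $h_\eps$.} Put
\[
m_\eps(r):=\frac1{\Gamma(r)}\int_0^\infty y^{r-1}h_\eps(y)\dint y=\frac{\E Z_\eps^r}{\Gamma(r+1)},\qquad u:=\frac{1-\eps^2}2,\qquad\omega:=\int_\eps^1\rho(1-\rho)\dint\rho.
\]
Note that $\omega\ge\frac12\int_\eps^1\rho(1-\rho^2)\dint\rho=u^2/2$. We claim that
\begin{equation}\label{eq:moments}
m_\eps(r_j)\le1-(j-s)u+\kappa_j\omega,\qquad\text{where }\
\kappa_j:=\begin{cases}-4.4s^2,&j=0,\\ s^2,&j=1,\\ (j-1)(j-1-s),&j\ge2.\end{cases}
\end{equation}
The integration by parts formula $\E[(\xi-1)g(\xi)]=\E[\xi g'(\xi)]$ shows that, for $r>0$ and $0<\rho<1$,
\[
\frac{\partial}{\partial\rho}m_\rho(r)=\rho\,g_r(\rho),\qquad g_r(\rho):=\frac{r-1}{\Gamma(r)}\E\big[\xi Z_\rho^{r-2}\big].
\]
The function $g_r$ is continuous on $[0,1]$, with $g_r(1)=r-1$. Since $m_1(r)=1$, it follows that
\begin{equation}\label{eq:chord}
m_\eps(r)=1-(r-1)u+\int_\eps^1\rho(1-\rho)k_r(\rho)\dint\rho,\qquad k_r(\rho):=\frac{g_r(1)-g_r(\rho)}{1-\rho}.
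\end{equation}
We distinguish three cases for $r=r_j$.

If $j=1$ or $j\ge3$, then $g_r$ is convex, and so
\[
k_r\le g_r'(1-)=\frac{(r-1)(r-2)}{\Gamma(r)}\big(\Gamma(r)-\Gamma(r-1)\big)=(r-2)^2\le\kappa_j.
\]

If $j=2$, then $g_r$ is concave, and $k_r\le k_r(0)=2-s-1/\Gamma(2-s)\le1-s=\kappa_2$.

If $j=0$, then $g_r$ is again concave, because $r-1<0$. Hence $k_r$ is decreasing, and its average with weight $\rho(1-\rho)$ over $[\eps,1]$ is at most its average over $[0,1]$. By \eqref{eq:chord} with $\eps=0$, the latter equals $6\big(1/\Gamma(2-s)-1-s/2\big)$. Now
\[
-\log\Gamma(2-s)=(1-\gamma)s-\sum_{k\ge2}\frac{\zeta(k)-1}ks^k\le0.423s-0.322s^2\le\log(1+0.423s-0.23s^2),
\]
where the last step uses $\log(1+x)\ge x-x^2/2$ for $x\ge0$. The average is thus at most $-6(0.077s+0.23s^2)$, which is at most $-4.4s^2$ as $s\le0.152$. This proves \eqref{eq:moments}.

\emph{Step 3: summation.} Let $N$ be a random index with $\Pro[N=j]=q_j/Q_T$. By \eqref{eq:mean}, $\E N=s$ and
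\[
aQ_T=1-\sum_{j=2}^T(j-1)s^j\in[1-s^2/a^2,1].
\]
Put $w=\E[N(N-1)]$, $v=\operatorname{Var}N$, and $D=-\E\kappa_N$. Extending the sums to infinity and using $q_1\le s/a$ and $s\le0.152$, we get
\begin{gather*}
w\le\frac{2s^2}{a^3Q_T}\le\frac{2s^2}{1-2s}\le0.067,\qquad v=w+s-s^2\le s\Big(1-s+\frac{2s}{1-2s}\Big)\le1.29s,\\
\sum_{j\ge1}q_j\kappa_j\le s^2\Big(\frac sa+\frac{1+s^2}{a^3}\Big)\le1.86s^2,\qquad D\ge a(4.4-1.86)s^2\ge2.15s^2.
\end{gather*}
In particular,
\begin{equation}\label{eq:numerical}
w+v^2/D\le0.067+0.775<a.
\end{equation}
Let $t=1-\beta$. We have $1-Nt\le\beta^N\le1-Nt+\binom N2t^2$, and $\kappa_j\ge0$ for $j\ge1$. Therefore,
\[
\E\beta^N\le1-st+\frac{wt^2}2,\qquad-\E[(N-s)\beta^N]=\E[(N-s)(1-\beta^N)]\le tv,\qquad\E[\kappa_N\beta^N]\le-D.
\]
Together with \eqref{eq:moments}, $\omega\ge u^2/2$, and \eqref{eq:numerical}, this yields
\begin{align*}
\frac1{Q_T}\int_0^\infty h_\eps(y/\beta)\phi_T(y)\dint y&=\beta^a\,\E\big[\beta^Nm_\eps(r_N)\big]\le\beta^a\Big(1-st+\frac{wt^2}2+tuv-\frac{Du^2}2\Big)\\
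&\le\beta^a\Big(1-st+\frac{t^2}2\Big(w+\frac{v^2}D\Big)\Big)\le\beta^ae^{-st+at^2/2}.
\end{align*}
Since $\log\beta\le-t-t^2/2$ and $a+s=1$, the last expression is at most $e^{-t}$.
\end{proof}

\begin{lemma}\label{lem:1d}
For $T\in\N$ and $M\in\mathcal F_1$, we have $\int_0^\infty M(y)\phi_T(y)\dint y\le Q_T\|M\|_*$.
\end{lemma}

\begin{proof}
Let $S(c)=\int_c^\infty M$. We may assume that $S(0)>0$. Then $b:=\sup\{y:M(y)>0\}$ lies in $(0,\infty)$, and $M$ is positive and continuous on $(-\infty,b)$.

Suppose first that $\beta:=S(0)/M(0)\le1$. Lemma \ref{lem:density} with $h(y)=M(\beta y)/M(0)$ bounds the integral by $Q_Te^{\beta-1}M(0)$. This suffices, since $S(\beta-1)\ge(1-\beta)M(0)+S(0)=M(0)$.

Suppose now that $S(0)>M(0)$. As $S(c)/M(c)\le b-c$, there is a $c\in(0,b)$ with $S(c)=M(c)$. After multiplying $M$ by a constant, we may assume that $S(c)=M(c)=e^{-c}$. Then $\|M\|_*\ge1$, and it is enough to prove that
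\begin{equation}\label{eq:goal}
\int_0^\infty\big(e^{-y}-M(y)\big)\phi_T(y)\dint y\ge0.
\end{equation}
The concave function $\log M(y)+y$ vanishes at $c$. If it were positive at some $y<c$, it would be negative on $(c,\infty)$, contrary to $S(c)=e^{-c}$. So the integrand in \eqref{eq:goal} is non-negative on $(0,c)$.

For the remaining part, let $h(x)=e^cM(c+x)$ for $x\ge0$, so that $h\in\mathcal H$, and put $\Delta(x)=\int_0^x(h(y)-e^{-y})\dint y$. By \eqref{eq:cross} and $0\le h\le1$, we have $0\le\Delta(x)\le\min\{x^2/2,e^{-x}\}$. Integration by parts gives, for $z\ge0$,
\[
W(z):=\int_0^\infty\big(e^{-x}-h(x)\big)\phi_T(z+x)\dint x=\int_0^\infty\Delta(x)\phi_T'(z+x)\dint x.
\]
Lemma \ref{lem:density} with $\beta=1$ says that $W(0)\ge0$. The function $x\phi_T'(x)=\sum_jq_j(j-s)x^{j-s}/\Gamma(r_j)$ increases from $-\infty$ to $\infty$. If $x_0$ is its zero, then for all $x>0$,
\[
\phi_T'(c+x)\ge\frac x{c+x}\,\phi_T'(x)\ge\frac{x_0}{c+x_0}\,\phi_T'(x).
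\]
Hence $W(c)\ge\frac{x_0}{c+x_0}W(0)\ge0$. The part of the integral in \eqref{eq:goal} over $(c,\infty)$ is $e^{-c}W(c)$, which completes the proof.
\end{proof}

\subsection{Tensorization}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We show by induction on $n$ that, for all $T_1,\dots,T_n\in\N$ and $f\in\mathcal F_n$,
\begin{equation}\label{eq:tensor}
\int_{\R_+^n}f(y)\prod_{i=1}^n\phi_{T_i}(y_i)\dint y\le\|f\|_*\prod_{i=1}^nQ_{T_i}.
\end{equation}
The case $n=1$ is Lemma \ref{lem:1d}. For $n\ge2$, write $y=(y_1,y')$ and put
\[
M(y_1):=\int_{\R_+^{n-1}}f(y_1,y')\prod_{i=2}^n\phi_{T_i}(y_i)\dint y',\qquad y_1\in\R.
\]
Each of the $n-1$ integrations preserves monotonicity in the remaining variables. By Lemmas \ref{lem:prekopa} and \ref{lem:decomp}(ii), each also preserves log-concavity. Thus $M\in\mathcal F_1$. Choose $c\in\R$ at which $\|M\|_*$ is attained, and define
\[
g(y'):=e^c\int_c^\infty f(y_1,y')\dint y_1,\qquad y'\in\R^{n-1}.
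\]
Then $g\in\mathcal F_{n-1}$ by Pr\'ekopa's theorem, and $\|g\|_*\le\|f\|_*$ by definition. By Lemma \ref{lem:1d} and Fubini's theorem, the left-hand side of \eqref{eq:tensor} is at most
\[
Q_{T_1}\|M\|_*=Q_{T_1}\int_{\R_+^{n-1}}g(y')\prod_{i=2}^n\phi_{T_i}(y_i)\dint y',
\]
and the induction hypothesis gives \eqref{eq:tensor}. It remains to multiply \eqref{eq:tensor} by $\lambda_{T_1}\cdots\lambda_{T_n}$, sum over $T_1,\dots,T_n$, and apply Lemma \ref{lem:decomp}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\J(e^{-\gamma})=0$, we may assume that $\frac12\le\theta<e^{-\gamma}$. All summands in the expansion
\[
H(1-s)=-\gamma-\sum_{k\ge1}\Big(\zeta(k+1)-\frac1k\Big)s^k
\]
are positive, and the first three show that $H(0.848)<-0.694<-\log2$. Hence $a=H^{-1}(\log\theta)$ and $s=1-a$ are in the range fixed for this section.

Assume \eqref{eq:norm} and let $X$ be uniform on $K_+$, so that $\cR(X)$ has the law of $\cR_K$. Applying $x\le e^{x-1}$ to the arithmetic mean gives
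\[
\cR(X)^{-sn}\le e^{-sn}\prod_{i=1}^nX_i^{-s}e^{sX_i}.
\]
By Markov's inequality, Proposition \ref{prop:key} for $f_K$, and Lemma \ref{lem:body}(i),
\[
\Pro[\cR_K\le\theta]\le\theta^{sn}\,\E\big[\cR(X)^{-sn}\big]\le\big(\theta^se^{-s}\Gamma(a)a^{-a}\big)^n.
\]
By \eqref{eq:J}, the right-hand side equals $e^{-n\J(\theta)}$.
\end{proof}

\section{Arithmetic-geometric mean deviations for small ratios}

We now prove the remaining statements. The law of $\cR_K$ is unchanged if the uniform distribution on $K$ is replaced by the density on $\R_+^n$ proportional to $e^{-\|x\|_K}$, as one sees in polar coordinates. For $K=K_{n,k}$, this density is
\[
p_n(x)=\frac{k^k}{k!}\exp\Big(-k\max_{i\le k}x_i-\sum_{i>k}x_i\Big).
\]
We use the standard change of measure. Suppose that $Y=Y^{(n)}$ has density $\varrho_n$ on $\R_+^n$, that $\Pro[\cR(Y)\le\theta]\to1$, and that $\frac1n\log(\varrho_n/p_n)(Y)\to I$ in probability. Then
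\begin{equation}\label{eq:change}
\Pro[\cR_{K_{n,k}}\le\theta]\ge\E\Big[\mathbf 1\{\cR(Y)\le\theta\}\frac{p_n(Y)}{\varrho_n(Y)}\Big]\ge e^{-nI-o(n)}.
\end{equation}
In both applications, $k\to\infty$, the coordinates of $Y$ are independent, and the first $k$ of them have density $ab^{-a}y^{a-1}$ on $(0,b)$ for some $a,b>0$. Put
\[
\ell:=\E\log Y_1=\log b-\frac1a,\qquad m:=\E Y_1=\frac{ab}{1+a}.
\]
By the law of large numbers and Stirling's formula, the contribution of these coordinates to $\log(\varrho_n/p_n)(Y)$, divided by $k$, converges in probability to
\[
I_0:=\log a-a\log b-(1-a)\ell+b-1=\log a-\ell+b-2.
\]

\begin{proof}[Proof of Theorem \ref{thm:example}]
For $K=K_{n,k}$, the integral of $e^{-\|x\|_K}$ over $\R_+^n\cap\{x_i=0\}$ is $(n-1)!\,|F_i|$. It equals $k!/k^k$ if $i>k$, and $(k-1)!/k^{k-1}=k!/k^k$ if $i\le k$. So $K_{n,k}$ is balanced.

Fix $\theta\le\frac13$, and take $a=H^{-1}(\log\theta)$, $b=1.2a$, and $k=\lfloor\alpha n\rfloor$. From $\psi(1.57)=0.0999\ldots$ we get $H(0.57)=-1.092\ldots>-\log3$, so $a<0.57$. For a parameter $\eta\in(0,1)$, let the last $n-k$ coordinates of $Y$ have the gamma distribution with mean $1$ and shape $H^{-1}(\log\eta)$. For such a coordinate, $\E\log Y_i=\log\eta$, and by \eqref{eq:J} its relative entropy with respect to the standard exponential law is $\J(\eta)$. Hence
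\[
I=\alpha I_0+(1-\alpha)\J(\eta),\qquad\log\cR(Y)\to\alpha\ell+(1-\alpha)\log\eta-\log(1-\alpha+\alpha m)
\]
in probability. For small $\alpha>0$, choose $\eta$ so that the last limit equals $\log\theta-\alpha^2$. Then \eqref{eq:change} applies, and
\[
\log\eta=\log\theta+\alpha(\log\theta-\ell+m-1)+O(\alpha^2).
\]
By \eqref{eq:J}, the derivative of $\J(\theta)$ with respect to $\log\theta$ is $a-1$. Substituting, we obtain $I=\J(\theta)-\alpha\,\Xi(a)+O(\alpha^2)$, where
\begin{align*}
\Xi(a)&=\J(\theta)-I_0+(1-a)(\log\theta-\ell+m-1)\\
&=1-1.2a+a\log(1.2a^2)+\frac{1.2a^2(1-a)}{1+a}-\log\Gamma(1+a).
\end{align*}
It remains to show that $\Xi>0$ on $(0,0.57]$. On this interval,
\begin{align*}
\Xi'(a)&=0.8+\log1.2+2\log a-\psi(1+a)+\frac{2.4a(1-a-a^2)}{(1+a)^2}\\
&\le1+2\log a-\psi(1+a)+0.6(1-a-a^2).
\end{align*}
The upper bound is increasing, since its derivative is at least $2/0.57-\pi^2/6-0.6\cdot2.14>0$. At $a=0.57$ it is less than $-0.15$. Thus $\Xi$ is decreasing. Finally, $\log\Gamma(1.57)=-0.11598\ldots$ gives $\Xi(0.57)=0.0018\ldots>0$. So $I<\J(\theta)$ for all sufficiently small $\alpha>0$.
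\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
By parts (ii) and (iii) of Lemma \ref{lem:body} and Markov's inequality, for every $a\in(0,1]$,
\[
\Pro[\cR_K\le\theta]\le\Pro\Big[\prod_{i=1}^nX_i\le\theta^n\Big]\le\Big(\frac{\theta^{1-a}}a\Big)^n.
\]
The choice $a=1/\log(1/\theta)$ gives \eqref{eq:loss2}. For $a=H^{-1}(\log\theta)$, formula \eqref{eq:J} reads
\begin{equation}\label{eq:expJ}
e^{-\J(\theta)}=\frac1e\cdot\frac{\theta^{1-a}}a\cdot\frac{\Gamma(1+a)}{(a/e)^a}.
\end{equation}
Since $\Gamma(1+a)\ge\int_a^\infty a^ae^{-y}\dint y=(a/e)^a$, we obtain \eqref{eq:loss1}. As $\theta\to0$, we have $a\to0$ and $L=-H(a)\sim1/a$. So $\theta^{-a}\to e$, and \eqref{eq:expJ} shows that $e^{-\J(\theta)}\sim\theta L$.

To prove \eqref{eq:loss3}, take $k=n-1$, $b=1/L$, and any $a>0$ with $1/a>L-\log L$, so that $\ell<\log\theta$. Let $Y_n$ be uniform on $[n,n+1]$. The arithmetic mean of the coordinates of $Y$ is then at least $1$, while their geometric mean tends to $e^\ell<\theta$ in probability. Thus \eqref{eq:change} holds with
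\[
I=I_0+1=\log a-\ell+b-1.
\]
As $1/a\downarrow L-\log L$, we have $\ell\to\log\theta$, and $e^{-I}$ tends to the right-hand side of \eqref{eq:loss3}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
Let $V$ be uniform on the simplex $\{x\in\R_+^n:\sum_ix_i=1\}$. Integration along rays gives
\[
\Pro[\cR_K\le\theta]=\frac{\E\big[\mathbf 1\{\cR(V)\le\theta\}\,\|V\|_K^{-n}\big]}{\E\big[\|V\|_K^{-n}\big]}.
\]
By symmetry, $V$ may be replaced by its decreasing rearrangement. That vector is uniform on the simplex with vertices $v_k=(\frac1k,\dots,\frac1k,0,\dots,0)$, $1\le k\le n$. We may therefore take $V=\sum_{k=1}^n(U_{(k)}-U_{(k-1)})v_k$, where $U_{(1)}\le\dots\le U_{(n-1)}$ are the order statistics of independent uniform variables $U_1,\dots,U_{n-1}$ on $[0,1]$, and $U_{(0)}=0$, $U_{(n)}=1$. Then
\[
V_1+\dots+V_j=\frac jn+\sum_{k=j}^{n-1}\frac{j}{k(k+1)}\,U_{(k)}
\]
is increasing in each $U_i$, so $V$ increases in the majorization order. Symmetric convex functions are increasing in this order, and the geometric mean is symmetric and concave. Hence $\mathbf 1\{\cR(V)\le\theta\}$ is increasing, and $\|V\|_K^{-n}$ is decreasing, in each $U_i$. Bounded increasing functions of independent random variables are non-negatively correlated \cite{EPW}. The quotient above is thus at most $\Pro[\cR(V)\le\theta]=\Pro[\cR_{\B_1^n}\le\theta]$.
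\end{proof}

\end{document}
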